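# When Does Subsequence Time-Series Clustering Produce Pure Sine Waves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-means centers of the sliding windows of a time series are often sine waves with evenly spaced phases. The accepted explanation replaces k-means by an eigenproblem. We analyze the unrelaxed objective, for stationary series and long windows, and find a different mechanism. The leading eigenvectors are not pure sine waves. The optimal centers can be, because non-Gaussian fluctuations flatten their amplitude. For signals in strong noise, apart from borderline cases, we determine exactly when this happens.

## 1 Introduction

Subsequence time-series clustering (STSC) applies k-means to all windows of length $w$ of a series. Keogh et al. [8] discovered that the resulting centers tend to be sinusoids, whatever patterns the series contains. Idé [6] traced this *sinusoid effect* to translational symmetry. He relaxed k-means to an eigenproblem, and argued that a dominant frequency produces sinusoidal centers with phases $2\pi/k$ apart.

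Later accounts use frequency analysis [3] or moving averages [11]. The closest rigorous result is that of Alexeev et al. [1]. It treats clustering after a principal component projection, for a series that is already a sinusoid plus a perturbation. These works leave open why the true k-means optimum should be a sine wave when the series has no periodic component.

We answer this question for long windows, where second-order statistics turn out to give the wrong answer. We show that the envelope of the centers is governed by a Ginzburg–Landau functional. Its gradient term, of order $w^{-2}$, is all that the eigenproblem sees. Its quartic term comes from the third and fourth cumulants and is of order $w^{-1}$. The quartic term decides whether sine waves appear, and it gives a sharp meaning to "dominant". For a zero-mean pattern recurring at random times in strong noise, 3-means returns evenly phased sine waves if the second harmonic has less than $\pi/(\pi+2)$ of the peak power, and does not if it has more.

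Several ideas come from elsewhere. Kurtosis has been linked to the localization of neural receptive fields in [7, 9]. Envelopes, induced harmonics and conservation of wave action belong to nonlinear wave theory [14]. Our boundary-layer argument is of Modica–Mortola type [10].

Section 2 states the result, and Section 3 collects tools. Section 4 derives the envelope functional, and Section 5 minimizes it. Each numbered theorem closes the subsection that proves it. Section 6 gives examples, and Section 7 concludes.

## 2 Sinusoid Effect in Long Windows

Let $X_t=S_t+\sigma W_t$, where $\sigma>0$ and $W$ is standard Gaussian white noise. The signal $S$ is stationary, ergodic, centered and independent of $W$. Let $c_r(t_1,\dots,t_r)$ be its joint cumulants, and let $f(\omega)=\sum_t E[X_0X_t]e^{i\omega t}$ be the power spectrum. We assume:

**(A1)** $\sum_{t_2,\dots,t_r}|c_r(0,t_2,\dots,t_r)|\le C^r r!$ for all $r\ge2$. For $r\le6$, the summand decays faster than any power of $\max|t_i|$.

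**(A2)** On $[0,\pi]$, $f$ has a unique maximizer $\omega_*$. Moreover $\lambda:=-f''(\omega_*)/2>0$, and $n\omega_*\notin2\pi\mathbb Z$ for $1\le n\le6$.

For example, (A1) holds for ARMA processes whose i.i.d. innovations have an exponential moment.

*Optimal centers* $m_1,\dots,m_k\in\mathbb R^w$ minimize $E\min_j\|(X_1,\dots,X_w)-m_j\|^2$. The optimal centers computed from one realization approach this set almost surely as its length grows, by the ergodic theorem and [12].

We say that centers along a sequence $w\to\infty$ are *evenly phased sinusoids* if, after relabeling, there are $A>0$, $\omega_w\in[0,\pi]$ and $\phi_w$ such that, for every $j$,

$$\sum_{t=1}^w\Big(m_j(t)-\frac A{\sqrt w}\cos\big(\omega_wt+\phi_w+\tfrac{2\pi j}k\big)\Big)^2\to0.\tag{1}$$

Put $f_*=f(\omega_*)$ and $\Delta_n=f_*-f(n\omega_*)$. We need one value of the trispectrum and two of the bispectrum:

$$\kappa=\sum c_4(s_1,s_2,s_3,0)e^{i\omega_*(s_1+s_2-s_3)},$$

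$$\beta_0=\sum c_3(s_1,s_2,0)e^{i\omega_*(s_1-s_2)},\qquad \beta_2=\sum c_3(s_1,s_2,0)e^{i\omega_*(s_1+s_2)}.$$

By symmetry, $\kappa$ and $\beta_0$ are real. Define

$$g_n=\kappa-\frac2\pi\frac{|\beta_n|^2}{\Delta_n}\qquad(n=0,2).$$

These numbers do not depend on $\sigma$. Call the problem *stable* if

$$k=2\text{ and }\kappa>0,\qquad\text{or}\qquad k=3\text{ and }0<g_2<2g_0.$$

Let $\gamma_2=2/\pi$ and $\gamma_3=27/(8\pi)$.

**Main Theorem.** *Assume (A1) and (A2).*

*(i) If the problem is stable, there is $\sigma_0$ such that, for each $\sigma\ge\sigma_0$, every sequence of optimal centers satisfies (1), with $A=\sqrt{2\gamma_kf_*}$ and $\omega_w=\omega_*+o(w^{-3/4})$.*

*(ii) If the problem is stable and $\sigma>0$ is arbitrary, there is $\delta>0$ such that the same conclusion holds for every sequence of optimal centers with $\max_{j,t}|m_j(t)|\le\delta f_*$.*

*(iii) For every $\sigma>0$, no sequence of optimal centers satisfies (1) in the following cases:*

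- *(a) $k=2$ and $\kappa<0$, or $k=3$ and $\min(g_2,\,g_2+2g_0)<0$. Here $\max_{j,t}|m_j(t)|$ stays bounded away from zero.*
- *(b) $k=3$ and $g_2>2|g_0|$.*
- *(c) $k\ge4$.*

We shall see that the norms $\|m_j\|$ are bounded. So (ii) is a dichotomy: either a single site carries a fixed fraction of the energy of the centers, or the centers are pure sine waves. In strong noise, the only undecided cases are $\kappa=0$ for $k=2$, and $g_2\in\{0,2|g_0|\}$ for $k=3$.

## 3 Preliminaries

Put $d=k-1$. An unmarked norm is the $\ell^2$ or $L^2$ norm. Fix $\sigma_1>0$. Through Section 4.3, all implied constants are uniform in $w$ and in $\sigma\ge\sigma_1$.

### 3.1 Multilinear forms on the lattice

A summable translation-invariant kernel $c$ defines a form

$$K(v_1,\dots,v_r)=\sum c(t_1,\dots,t_r)\,v_1(t_1)\otimes\cdots\otimes v_r(t_r).$$

We write $K_r$ for the form with kernel $c_r$. We use three rules.

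- *Hölder.* If $\sum1/p_i=1$, then $|K|\le\sum|c(0,\cdot)|\prod\|v_i\|_{p_i}$.
- *Selection.* $K=0$ if the sum of the frequency supports of the $v_i$ misses $2\pi\mathbb Z$.
- *Freezing.* If $c$ decays rapidly, a band-limited factor $\psi$ may be moved from one site $t_i$ to another. The error is the Hölder bound with $\|\psi'\|$ for that factor, since $\|\psi(\cdot+s)-\psi\|\le|s|\|\psi'\|$.

### 3.2 The envelope

Fix $a>0$ such that the arcs $n\omega_*+[-10a,10a]$, $|n|\le3$, are disjoint modulo $2\pi$. Let $e(t)=e^{i\omega_*t}$. For $u\in\ell^2(\mathbb Z;\mathbb R^d)$, let $\psi e$ be the part of $u$ with frequencies within $a$ of $\omega_*$, and write

$$u=u_c+y,\qquad u_c=2\operatorname{Re}(\psi e),\qquad P(\psi)=2\operatorname{Re}\psi\psi^*.$$

We extend the *envelope* $\psi$ to a band-limited function on $\mathbb R$. Quadratic and quartic expressions in $\psi$ then have equal sums over $\mathbb Z$ and integrals over $\mathbb R$.

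Let $G$ be the convolution with symbol $f_*-f$, and put $M=\sum_tuu^T$ and $D=\sum_tu(Gu)^T$. Parseval's identity and (A2) give

$$M=\int P(\psi)+\sum_t yy^T,\qquad \operatorname{tr}D\asymp\|\psi'\|^2+\|y\|^2.\tag{2}$$

Suppose that $u$ is supported in $[1,w]$. Outside this window, $2\operatorname{Re}(\psi e)=-y$. Since $\sin\omega_*\ne0$, two consecutive outside sites give $|\psi(t)|\lesssim|y(t)|+|y(t+1)|+|\psi(t+1)-\psi(t)|$. Hence

$$\int_{\mathbb R\setminus[0,w]}|\psi|^2\lesssim\operatorname{tr}D.\tag{3}$$

### 3.3 Gaussian k-means

Let $Z$ be standard Gaussian in $\mathbb R^d$. For $B=(b_1,\dots,b_k)$ with $b_j\in\mathbb R^d$, set

$$F_B(x)=\max_j\big(2\langle b_j,x\rangle-|b_j|^2\big),\qquad\Gamma^\circ(B)=EF_B(Z),\qquad\gamma=\gamma_k=\max_B\Gamma^\circ(B).$$

For $k=2,3$, the maximum has the value given in Section 2. Up to orthogonal maps, the unique maximizer is the centered regular simplex $B_*$ of circumradius $\sqrt\gamma$. This is classical for $k=2$ [5]. For $k=3$ it is Theorem 1 of Gou and Long [4], whose proof is computer-assisted.

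Let $T_r=T_r(B)$ be the $r$-th derivative of $x\mapsto EF_B(Z+x)$ at $0$. It is continuous in $B$. At $B_*$ with $k=2$, we have $T_2=2\gamma$, $T_3=0$ and $T_4=-2\gamma$.

For $k=3$, take $b_j=\sqrt\gamma\,n_j$ with $n_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$. The gradient of $F_{B_*}$ jumps by $2\sqrt{3\gamma}$ across each ray $-\mathbb R_+n_j$. Therefore

$$\frac{d^2}{ds^2}EF_{B_*}(Z+sx)=\frac{4\gamma}3\sum_j\langle x,n_j^\perp\rangle^2e^{-s^2\langle x,n_j^\perp\rangle^2/2}\Pr\big(Z_1>s\langle x,n_j\rangle\big).$$

Expanding in $s$ gives

$$T_2=\gamma I,\qquad T_3(x,x,x)=\frac\gamma{\sqrt{2\pi}}\operatorname{Re}(x_1+ix_2)^3,\qquad T_4(x,x,x,x)=-\frac{3\gamma}4|x|^4.\tag{4}$$

## 4 Cumulant Formulation of k-Means

### 4.1 Objective function

Optimal centers maximize the *gain* $\Gamma(m)=E\max_j(2\langle m_j,X\rangle-\|m_j\|^2)$. Its maximum $\Gamma_w$ is nondecreasing in $w$. Optimal centers are distinct and are the means of their cells, which have probabilities $p_j>0$ [5]. Thus $\sum p_jm_j=0$, and we can write

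$$m_j(t)=f_*\langle b_j,u(t)\rangle,\qquad u:[1,w]\to\mathbb R^d,\qquad M=I/f_*.$$

With $Y=\sum_tu(t)X_t$, we have

$$\Gamma(m)=f_*EF_B(Y),\qquad\operatorname{Cov}Y=I-D.$$

For $r\ge3$, the $r$-th cumulant tensor of $Y$ is $K_r(u,\dots,u)$, abbreviated $K_r$.

We claim that $B$ is bounded for optimal centers with $w\ge k$. By (A1), every unit projection of $X$ has fourth moment $O(f_*^2)$. Hence $\|m_j\|^2\lesssim f_*p_j^{-1/2}$.

Assign the smallest cell $j$ to the center of the largest cell $i\neq j$. This raises the error by $p_j\|m_j-m_i\|^2\lesssim f_*\sqrt{p_j}$. Now replace $m_i$ by the two centers $m_i\pm\sigma\sqrt{2/\pi}\,v$, where $v$ is a unit vector orthogonal to all centers. Since $\langle v,W\rangle$ is independent of the cells and of $S$, this lowers the error by at least $2\sigma^2/(\pi k)\gtrsim f_*$. Optimality forces $p_j\gtrsim1$, so

$$|b_j|\lesssim1,\qquad\|m_j\|\lesssim\sqrt{f_*}\qquad\text{for all }j.\tag{5}$$

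### 4.2 Connection to the Gaussian problem

Consider any sequence of triples $(\sigma,B,u)$ with $\sigma\ge\sigma_1$, $B$ bounded, $M=I/f_*$ and $\max_{j,t}|\langle b_j,u(t)\rangle|\to0$. Pass to a subsequence on which $B\to B_\infty$ and $D\to D_\infty$. By Hölder, the cumulants of $(\langle b_j,Y\rangle)_j$ of order at least three tend to zero. Hence

$$EF_B(Y)\to EF_{B_\infty}\big((I-D_\infty)^{1/2}Z\big)\le\Gamma^\circ(B_\infty)\le\gamma.\tag{6}$$

Indeed, $s\mapsto EF_{B_\infty}((I-sD_\infty)^{1/2}Z)$ is nonincreasing, because $F_{B_\infty}$ is convex. Its derivative at $0$ is $-\frac12T_2\cdot D_\infty$. So for $k\le3$, the limit in (6) equals $\gamma$ only if $B_\infty=B_*$ up to an orthogonal map, and $D_\infty=0$.

### 4.3 The envelope functional

Let $k\le3$, let $B$ be near $B_*$, and let $u$ be finitely supported with $M=I/f_*$ and $\operatorname{tr}D$ small. Define the *pieces*

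$$u_1=\psi e,\quad u_0=\frac{\beta_0}{\Delta_0}T_2^{-1}T_3(\psi,\bar\psi,\cdot),\quad u_2=\frac{\beta_2}{2\Delta_2}T_2^{-1}T_3(\psi,\psi,\cdot)e^2,\quad u_{-n}=\bar u_n.$$

Put $h=u_0+u_2+u_{-2}$ and $\rho=y-h$. Then $u=\sum_{|n|\le2}u_n+\rho$, and $\rho$ has no frequencies within $a$ of $\pm\omega_*$.

The piece $u_n$ has *charge* $n$. Its *degree* in $\psi$ is 1 if $|n|=1$, and 2 otherwise. By selection, a form evaluated on pieces of total degree at most six vanishes unless their total charge is zero. In particular, it vanishes if the total degree is 3 or 5.

Set

$$\mathcal E=\|\psi'\|^2+\|\rho\|^2,\qquad\mathcal N=\mathcal E+\|\psi\|_4^4,\qquad\mu=\|\psi\|_\infty+\mathcal N^{1/2},\qquad\mathcal R=\mu\sqrt{\mathcal N\mathcal E}+\mu^2\mathcal N.$$

Since $\|\psi\|_4^4\lesssim\|\psi'\|$, the quantity $\mathcal N$ tends to zero with $\operatorname{tr}D$. Since $\|\psi\|_\infty^3\lesssim\int|\psi|^2|\psi'|$, we have $\mu^3\lesssim\mathcal N$. Also

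$$\|u\|_\infty\lesssim\mu,\qquad\|h\|_\infty\lesssim\mu^2,\qquad\|h\|^2+\|y\|^2+\|u\|_4^4\lesssim\mathcal N.$$

The forms $K_3$ and $K_5$ vanish when all their arguments are $u_c$. Hence $D,K_3,K_4=O(\mathcal N)$ and $K_5=O(\mu^2\mathcal N)$. For $r\ge6$, (A1) gives $|K_r|\le C^rr!\,\mu^{r-4}\mathcal N$.

*Expansion of the gain.* We use the Fourier method for Edgeworth expansions [2]. Let $c>0$ be small. For $|\xi|\le c/\mu$, the cumulant series converges and

$$Ee^{i\langle\xi,Y\rangle}=e^{-|\xi|^2/2+\Lambda(\xi)},\qquad\Lambda(\xi)=\tfrac12\xi^TD\xi+\sum_{r\ge3}\frac{i^r}{r!}K_r\cdot\xi^{\otimes r},\qquad|\Lambda|\le\frac{|\xi|^2}4.\tag{7}$$

In this ball, $\Lambda$ and its first four derivatives are $O((1+|\xi|)^6\mathcal N)$. The part with $r\ge5$ obeys the same bound with an extra factor $\mu^2$. Outside the ball, the noise contributes the factor $e^{-\sigma^2|\xi|^2/(2f_*)}$. There the characteristic function and its first four derivatives have integrals $O(e^{-c'/\mu^2})=O(\mu^2\mathcal N)$.

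As $d\le2$ and $F_B$ grows linearly, $|\int F_Bp|\lesssim\sum_{|\alpha|\le4}\|\partial^\alpha\hat p\|_1$ for any function $p$. Expanding $e^\Lambda$ to first order therefore gives

$$\Gamma^\circ(B)-EF_B(Y)=\tfrac12T_2\cdot D-\tfrac16T_3\cdot K_3-\tfrac1{24}T_4\cdot K_4+O(\mu^2\mathcal N).\tag{8}$$

*The three terms.* The frequency supports of $u_c$ and $y$ are disjoint, so

$$\tfrac12T_2\cdot D=Q_B(\psi)+\tfrac12\langle y,T_2Gy\rangle,\qquad Q_B(\psi):=\langle\psi e,T_2G(\psi e)\rangle\asymp\|\psi'\|^2.$$

We have $K_3(u_c,h,h)=0$ and $K_4(u_c,u_c,u_c,h)=0$. By Hölder, $K_3(u_c,y,y)$, $K_3(y,y,y)$ and all terms of $K_4$ containing $y$ are therefore $O(\mathcal R)$. Freezing the remaining terms gives

$$T_3\cdot K_3=3\langle z,y\rangle+O(\mathcal R),\qquad T_4\cdot K_4=6\kappa\int T_4(\psi,\psi,\bar\psi,\bar\psi)+O(\mathcal R),$$

where $z=2T_2(\Delta_0u_0+\Delta_2u_2+\Delta_2u_{-2})$. Freezing also gives $\|T_2Gh-z/2\|\lesssim\mu\|\psi'\|$. Completing the square,

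$$\tfrac12\langle y,T_2Gy\rangle-\tfrac12\langle z,y\rangle=\tfrac12\langle\rho,T_2G\rho\rangle-\tfrac14\langle z,h\rangle+O(\mathcal R).$$

The quartic terms in (8) thus add up to the integral of

$$-\frac\kappa4T_4(\psi,\psi,\bar\psi,\bar\psi)-\frac{\beta_0^2}{2\Delta_0}\big|T_2^{-1/2}T_3(\psi,\bar\psi,\cdot)\big|^2-\frac{|\beta_2|^2}{4\Delta_2}\big|T_2^{-1/2}T_3(\psi,\psi,\cdot)\big|^2.\tag{9}$$

This expression is quadratic in $\psi\psi^*$ and invariant under conjugation. For $d=2$ we have $4(\operatorname{Im}\psi_1\bar\psi_2)^2=\det P$. Hence (9) is a quadratic form $q_B(P)$ in $P=P(\psi)$, depending continuously on $B$.

We compute $q_*=q_{B_*}$. For $k=3$, put $p_\pm=|\psi_1\pm i\psi_2|^2$. By (4),

$$T_4(\psi,\psi,\bar\psi,\bar\psi)=-\tfrac\gamma8(p_+^2+p_-^2+4p_+p_-).$$

The two squared norms in (9) are $\frac\gamma{2\pi}p_+p_-$ and $\frac\gamma{4\pi}(p_+^2+p_-^2)$. So (9) equals $\frac\gamma{32}[g_2(p_+^2+p_-^2)+4g_0p_+p_-]$. Finally, $p_++p_-=\operatorname{tr}P$ and $4p_+p_-=(P_{11}-P_{22})^2+4P_{12}^2$. We have proved the following.

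**Theorem 1.** *For $k\le3$, $B$ near $B_*$ and $\operatorname{tr}D$ small,*

$$\Gamma^\circ(B)-EF_B(Y)=Q_B(\psi)+\int q_B(P(\psi))+\tfrac12\langle\rho,T_2G\rho\rangle+O(\mathcal R).$$

*For $k=2$, $q_*(P)=\gamma\kappa P^2/8$. For $k=3$,*

$$q_*(P)=\frac\gamma{32}\Big[g_2(\operatorname{tr}P)^2+\Big(g_0-\frac{g_2}2\Big)\big((P_{11}-P_{22})^2+4P_{12}^2\big)\Big].$$

*In particular, $q_*$ is positive definite exactly when the problem is stable.*

### 4.4 Trial states and a first bound

From now on, $\varepsilon=w^{-1/2}$. Whenever $\sigma$ is fixed, we rescale $X$ so that $f_*=1$. This preserves all the sign conditions.

Let $\Psi\in C_c^\infty((0,w);\mathbb C^d)$ satisfy $\int P(\Psi)=I$, $\|\Psi\|_\infty\lesssim\varepsilon$ and $\|\Psi^{(j)}\|\lesssim_j\varepsilon^{j+1/2}$ for all $j\ge1$. Its part with frequencies outside $[-a,a]$ is smaller than any power of $\varepsilon$.

Add up the five pieces built from $\Psi$, and multiply by a matrix $I+O(\varepsilon^2)$ to obtain $M=I$. The result is supported in the window. Its envelope is $(I+O(\varepsilon^2))\Psi$ up to a negligible error, and $\|\rho\|\lesssim\varepsilon^3$. Since $f_*-f(\omega_*+\nu)=\lambda\nu^2+O(|\nu|^3)$, Theorem 1 gives

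$$\Gamma^\circ(B)-EF_B(Y)=\int\big[\lambda\Psi'^*T_2\Psi'+q_B(P(\Psi))\big]+O(\varepsilon^{7/2}).\tag{10}$$

In particular, take $B=B_*$ and $\Psi(t)=\varepsilon\Phi(t/w)$, with a fixed $\Phi\in C_c^\infty((0,1);\mathbb C^d)$ such that $\int P(\Phi)=I$. Then

$$\Gamma_w\ge\gamma-\varepsilon^2\int_0^1q_*(P(\Phi))-o(\varepsilon^2).\tag{11}$$

Now suppose that $q_*(P)>0$ for all nonzero positive semidefinite $P$. We return briefly to the original scale, in order to choose a constant uniformly in $\sigma\ge\sigma_1$. Since $\mathcal R\lesssim\mu\mathcal N$, Theorem 1 gives

$$\Gamma^\circ(B)-EF_B(Y)\gtrsim\mathcal N$$

whenever $(B,D)$ lies in a fixed neighborhood of $(B_*,0)$. By (5) and Section 4.2, there is $\delta>0$, independent of $\sigma\ge\sigma_1$, with the following property. Optimal centers with $\max|m_j(t)|\le\delta f_*$ and $\Gamma_w\ge(\gamma-\delta)f_*$ lie in that neighborhood, after an orthogonal change of coordinates in $\mathbb R^d$.

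For fixed $\sigma$, the second condition holds for large $w$ by (11). Comparing with (11) again, we obtain

$$\max_{j,t}|m_j(t)|\le\delta f_*\quad\Longrightarrow\quad\mathcal N\lesssim\varepsilon^2,\quad\mu\lesssim\varepsilon^{2/3},\quad B\to B_*.\tag{12}$$

## 5 Minimizers of the Envelope Functional

We fix $\sigma$ and take $f_*=1$. In Sections 5.1 and 5.2, the problem is stable, and the centers are optimal and satisfy $\max|m_j(t)|\le\delta f_*$ in the original scale.

### 5.1 Optimizing the amplitude

By (2), (3) and (12), $\int_0^wP(\psi)=I+O(\varepsilon^2)$. Expanding the quadratic form gives

$$\int q_B(P)=\varepsilon^2q_B(I)+\int q_B\big(P-\varepsilon^2I\,1_{[0,w]}\big)+O(\varepsilon^4).\tag{13}$$

By (12), $\mathcal R=o(\mathcal E+\varepsilon^3)$. Thus

$$\Gamma^\circ(B)-EF_B(Y)-\varepsilon^2q_B(I)=\mathcal G+o(\mathcal E+\varepsilon^3),$$

where

$$\mathcal G=Q_B(\psi)+\tfrac12\langle\rho,T_2G\rho\rangle+\int q_B\big(P-\varepsilon^2I\,1_{[0,w]}\big)\gtrsim\mathcal E.$$

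We show that the two ends of the window use up all of $\mathcal G$ to leading order.

Write $\psi(t)=\varepsilon\varphi(\varepsilon t)$, so that the window becomes $[0,L]$ with $L=1/\varepsilon$. Put $J(\varphi)=q_*(P(\varphi)-I)$ and $\tau=2\lambda\gamma/d$. The cost of one end is

$$j_*=\inf\Big\{\int_0^\ell\tau|\Phi'|^2+J(\Phi)\ :\ \ell>0,\ \Phi(0)=0,\ P(\Phi(\ell))=I\Big\}.$$

*Upper bound.* Take a smooth near-minimizer that is constant near both endpoints. Place it at the left end of $[0,L]$, place its mirror image at the right end, and extend it as a constant in between. Multiplying by a matrix $I+O(\varepsilon)$ restores $\int P(\Psi)=I$ and changes the rescaled energy by $O(\varepsilon)$. Compare the optimum with this trial state, using the same $B$. By (10) and (13),

$$\mathcal G\le(2j_*+o(1))\varepsilon^3.\tag{14}$$

Consequently, $\int_{\mathbb R}|\varphi'|^2+\int_0^LJ(\varphi)\lesssim1$. By (3), the integral of $|\varphi|^2$ outside $[0,L]$ is $O(\varepsilon)$. It follows that $\varphi$ is bounded and uniformly Hölder continuous, and that $\varphi(0),\varphi(L)\to0$.

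*Lower bound.* Split $\varphi=\varphi_<+\varphi_>$ at frequency $\varepsilon^{-1/2}$. Then $\varphi_>\to0$ in $L^2$ and uniformly. On the frequencies of $\varphi_<$, the symbol of $G$ equals its quadratic approximation up to a factor $1+o(1)$. Therefore

$$\varepsilon^{-3}\mathcal G\ge\int_0^L\big[\tau|\varphi_<'|^2+J(\varphi_<)\big]+c\|\varphi_>'\|^2+c\,\varepsilon^{-3}\|\rho\|^2-o(1).$$

Each of $[0,\sqrt L]$ and $[L-\sqrt L,L]$ contains a point where $J(\varphi_<)=o(1)$. Attach linear segments of cost $o(1)$ to meet the endpoint conditions defining $j_*$. This shows that each of the two intervals contributes at least $j_*-o(1)$. By (14),

$$\|\rho\|^2=o(\varepsilon^3),\qquad\int_{\sqrt L}^{L-\sqrt L}|\varphi'|^2+J(\varphi)\to0.$$

By Hölder continuity, $J(\varphi)\to0$ uniformly on this middle interval.

The equation $P(\varphi)=I$ says that the $d\times2$ matrix $\sqrt2(\operatorname{Re}\varphi,\operatorname{Im}\varphi)$ has orthonormal rows. Its solutions form circles $\{e^{i\theta}\zeta\}$. There is one circle for $k=2$, with $\zeta=2^{-1/2}$. There are two disjoint circles for $k=3$, with $\zeta=2^{-1/2}(1,\pm i)$.

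By polar decomposition, the distance from $\varphi$ to these circles is $O(J(\varphi)^{1/2})$. By continuity, $\varphi$ stays near just one of them. Reflecting and relabeling if necessary, we take the plus sign. Let $\theta$ be a continuous argument of $\zeta^*\varphi$, so that $|\theta'|\lesssim|\varphi'|$. Returning to the variable $t$, we obtain the following.

**Theorem 2.** *We have $\|\psi\|_\infty\lesssim\varepsilon$, $\|\psi'\|\lesssim\varepsilon^{3/2}$ and $\|\rho\|=o(\varepsilon^{3/2})$. On $\mathcal I=[w^{3/4},w-w^{3/4}]$, we have $\psi=\varepsilon e^{i\theta}(\zeta+\eta)$, where*

$$\sup_{\mathcal I}|\eta|\to0,\qquad\int_{\mathcal I}|\eta|^2=o(1/\varepsilon),\qquad\int_{\mathcal I}\theta'^2+|\eta'|^2=o(\varepsilon).$$

### 5.2 Optimizing the phase

Theorem 2 still allows $\theta$ to wander by as much as $o(w^{1/4})$. A bounded distortion of the phase costs only $O(\varepsilon^4)$, which is below the accuracy of Theorem 1. We therefore use a conservation law.

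*The variation.* Let $t_0=\lceil2w^{3/4}\rceil$, $t_2=w-t_0$ and $T=t_2-t_0$. Let $t_1$ be any integer between $t_0$ and $t_2$. Take the tent function with knots $t_0,t_1,t_2$ and slopes $(t_2-t_1)/T^2$ and $-(t_1-t_0)/T^2$. Let $\chi$ be its convolution with a smooth probability density of width $1/\varepsilon$. Then $\chi$ is supported in $\mathcal I$, and

$$|\chi|\le1,\qquad|\chi'|\lesssim\varepsilon^2,\qquad|\chi''|\lesssim\varepsilon^3,\qquad\|\chi^{(j)}\|_1\lesssim_j\varepsilon^j\quad(j\ge2).$$

All estimates below are uniform in $t_1$. Up to a uniform error $O(\varepsilon^{10})$, the frequencies of $\chi$ lie in $[-a,a]$. So inserting $\chi$ preserves our selection rules up to that error. The commutator of $\chi$ with a rapidly decaying convolution has norm $O(\varepsilon^2)$.

Let $N$ be a real convolution whose symbol is smooth, odd and imaginary, and equals $in$ within $4a$ of $n\omega_*$ for $|n|\le3$. Then $Nu_n=inu_n$. We vary $u$ in the direction $v=\chi Nu$, keeping $B$ fixed, and denote first variations by dots. This variation rotates each piece locally according to its charge.

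Optimality says that the first variation of $EF_B(Y)$ is $O(|\dot M|)$. We compute it by differentiating the characteristic function of $Y$. For $|\xi|\le c/\varepsilon$, differentiation multiplies that function by

$$-\tfrac12\xi^T(\dot M-\dot D)\xi+\sum_{r\ge3}\frac{i^r}{r!}\dot K_r\cdot\xi^{\otimes r}.$$

Both $u$ and $v$ have bounded $\ell^2$ norm and supremum $O(\varepsilon)$, so $|\dot K_r|\le C^rr!\,\varepsilon^{r-2}$. The Fourier estimates following (7) give

$$\tilde T\cdot\dot D=O\Big(|\dot M|+\sum_{r=3}^6|\dot K_r|+\varepsilon^5\Big).\tag{15}$$

Here $\tilde T=\int F_B\nabla^2p_Y$, where $p_Y$ is the density of $Y$. This real symmetric matrix tends to $T_2(B_*)$, by the same estimates.

*Terms that cancel.* Insert $u=\sum u_n+\rho$ into $\dot M,\dot D,\dot K_3,\dots,\dot K_6$. For each tuple of arguments, sum over the position at which $\chi N$ acts. Let $\ell$ and $n$ be the total degree and charge of the pieces in the tuple. We claim that each tuple contributes $o(\varepsilon^4)$, except for $(u_1,u_{-1})$ and $(u_{-1},u_1)$ in $\dot D$.

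1. *No $\rho$.* If $\ell\ge7$, Hölder gives $O(\varepsilon^5)$. If $\ell\le6$, selection leaves only $n=0$, so $\ell$ is even. For pieces of charges $n_i$ at sites $s_i$, the variation inserts the factor
$$i\sum_in_i\chi(s_i)=i\sum_in_i\big(\chi(s_i)-\chi(s_1)\big).\tag{16}$$
This gains $\varepsilon^2$, so $\ell=6$ contributes $O(\varepsilon^6)$.

   For $\ell=4$, expand (16) to first order and freeze the envelopes. With error $O(\varepsilon^{5})$, we get $\sum_t\chi'(t)R(\psi(t))$, where $R$ is a quartic polynomial invariant under $\psi\mapsto e^{i\theta}\psi$. On $\mathcal I$, $R(\psi)=\varepsilon^4(R(\zeta)+o(1))$. Since $\sum|\chi'|\lesssim1$ and $\sum\chi'=o(1)$, the contribution is $o(\varepsilon^4)$.

   For $\ell=2$, we have the exceptional tuples. They vanish in $\dot M$, whose kernel is diagonal.

2. *One $\rho$.* If $\ell\ge4$, Hölder gives $O(\varepsilon^{\ell-1}\|\rho\|)=o(\varepsilon^4)$. If $\ell\le3$, only the frequencies of $\rho$ within $4a$ of $-n\omega_*$ contribute. There $N$ acts as $-in$, so the cancellation (16) applies again. This gives $O(\varepsilon^{\ell+1}\|\rho\|)$, which suffices for $\ell\ge2$.

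   For $\ell=1$, the contribution to $\dot M$ vanishes. The contribution to $\dot D$ is $O(\|[G,\chi]u_1\|\,\|\rho\|)$. The leading term of this commutator is a multiple of $f'(\omega_*)\chi'u_1=0$. The rest has norm $O(\varepsilon^3\|\psi\|+\varepsilon^2\|\psi'\|)=O(\varepsilon^3)$.

3. *At least two $\rho$'s.* In $\dot K_r$, Hölder gives $O(\varepsilon\|\rho\|^2)=o(\varepsilon^4)$. Since $N$ is antisymmetric, the operators acting on $\rho$ in $\dot M$ and $\dot D$ are $\chi N-N\chi$ and $G\chi N-N\chi G$. Both have norm $O(\varepsilon^2)$, because $G$ and $N$ commute.

*The remaining term.* Equation (15) now reads

$$\operatorname{Im}\langle\chi\psi e,\tilde TG(\psi e)\rangle=o(\varepsilon^4).$$

Write $f_*-f(\omega_*+\nu)=|e^{i\nu}-1|^2G_1(\nu)$, where $G_1$ is smooth, real and periodic, with $G_1(0)=\lambda$. Let $\nabla$ now denote the forward difference, and put $\psi_+(t)=\psi(t+1)$. The left side equals

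$$\operatorname{Im}\big\langle\chi\nabla\psi+(\nabla\chi)\psi_+,\ \tilde TG_1\nabla\psi\big\rangle.$$

The first summand is a commutator term of size $O(\varepsilon^2\|\psi'\|^2)$. In the second, we may replace $G_1$ by $\lambda$, with error $O(\|\nabla((\nabla\chi)\psi_+)\|\,\|\psi'\|)=O(\varepsilon^{9/2})$. Hence

$$\sum_t\nabla\chi\,\operatorname{Im}(\psi^*\tilde T\psi_+)=o(\varepsilon^4).\tag{17}$$

By Theorem 2,

$$\varepsilon^{-2}\operatorname{Im}(\psi^*\tilde T\psi_+)=(\zeta^*\tilde T\zeta)\nabla\theta+\operatorname{Im}(\zeta^*\tilde T\nabla\eta)+O\big((|\eta|+|\nabla\theta|)(|\nabla\theta|+|\nabla\eta|)\big).$$

The error term sums to $o(1)$ by Cauchy–Schwarz. Summation by parts gives $\sum\nabla\chi\nabla\eta=O(\varepsilon^2\sup|\eta|)=o(\varepsilon^2)$. Since $\zeta^*\tilde T\zeta\to\gamma>0$, equation (17) yields

$$\sum_t\nabla\chi\,\nabla\theta=o(\varepsilon^2).$$

The oscillation of $\theta$ on intervals of length $O(1/\varepsilon)$ is $o(1)$. Summing by parts once more, we get

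$$\theta(t_1)=\frac{(t_2-t_1)\theta(t_0)+(t_1-t_0)\theta(t_2)}T+o(1),$$

uniformly in $t_1$. So $\theta$ is affine up to $o(1)$. Its slope is $o(w^{-3/4})$, because $\int\theta'^2=o(\varepsilon)$.

Both $y$ and the part of $u$ outside $[t_0,t_2]$ tend to zero in norm. Substitute $u_c=2\operatorname{Re}(\psi e)$ and $B\to B_*$ into $m_j=\langle b_j,u\rangle$. This gives (1) with $A=\sqrt{2\gamma}$, which is $\sqrt{2\gamma f_*}$ in the original scale.

Finally, take $\sigma_1=1$ in Section 4.4. By (5), $|m_j(t)|\le C\sqrt{f_*}\le\delta f_*$ whenever $\sigma\ge\max(1,C/\delta)$. So in strong noise, the hypothesis of (12) holds automatically.

**Theorem 3.** *Parts (i) and (ii) of the Main Theorem hold.*

### 5.3 The unstable cases

*Case (a).* By Theorem 1, $q_*(P(\zeta_0))<0$ for some $\zeta_0\in\mathbb C^d$. Let $\Phi$ contain a bump in the direction $\zeta_0$, of small fixed $L^2$ norm. Add a fixed function with disjoint support so that $\int P(\Phi)=I$. As the bump narrows, $\int q_*(P(\Phi))\to-\infty$.

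Thus (11) gives $\Gamma_w>\gamma$ for some $w$, and monotonicity gives $\lim\Gamma_w>\gamma$. By (5) and (6), $\max|m_j(t)|$ cannot tend to zero along any sequence. This excludes (1).

*Case (b).* Here $q_*$ is positive on nonzero positive semidefinite matrices. If (1) holds, then (12) applies. Since $B\to B_*$ and $M=I$, the sequence $u$ is within $o(1)$ in norm of $\sqrt2\varepsilon(\cos\Theta,-\sin\Theta)$ on the window, where $\Theta=\omega_wt+\phi_w$. Since $D\to0$, we have $\omega_w\to\omega_*$.

It follows that $\varepsilon^{-2}P(\psi(t))\to I$ at all but $o(w)$ sites of the window. Theorem 1 then gives

$$\gamma-\Gamma_w\ge(q_*(I)-o(1))\varepsilon^2=(\gamma g_2/8-o(1))\varepsilon^2.$$

Now let $\Phi$ approximate, in $L^4$, the function equal to $(1,0)$ on $(0,\frac12)$ and to $(0,1)$ on $(\frac12,1)$. Then $\int q_*(P(\Phi))$ approaches $\gamma(g_2+2g_0)/16<\gamma g_2/8$. This contradicts (11).

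*Case (c).* Let the $d$ coordinates of $u$ be sinusoids of frequency $\omega_*$ on long disjoint intervals. Then $D\to0$, and (6) gives $\lim\Gamma_w\ge\gamma_k$.

Suppose that (1) holds. Pass to a subsequence on which $\omega_w\to\omega$ and the Gram matrix of the centers converges. The vector $(\langle m_j,X\rangle)_j$ becomes Gaussian, with covariance $f(\omega)$ times the limiting Gram matrix. Hence $\lim\Gamma_w\le f(\omega)\gamma_k$, which forces $\omega=\omega_*$.

The limiting Gram matrix is then that of a regular planar $k$-gon. Optimizing its radius gives

$$\gamma_k\le\lim\Gamma_w\le\frac\pi2\Big(\frac k\pi\sin\frac\pi k\Big)^2.$$

The right side is $4/\pi<1.28$ for $k=4$, and is always below $\pi/2<1.58$.

On the other hand, a regular simplex gives $\gamma_k\ge\frac k{k-1}(E\max_{j\le k}Z_j)^2$, for independent standard normal $Z_j$. The expected maxima for $k=4$ and $k=5$ are $1.029\ldots$ and $1.162\ldots$. So $\gamma_4>1.41$, and $\gamma_k\ge\gamma_5>1.68$ for $k\ge5$. This is a contradiction.

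**Theorem 4.** *Part (iii) of the Main Theorem holds.*

### 5.4 Comparison with the eigenproblem

The relaxation of [6] uses the leading eigenvectors of the $w\times w$ covariance matrix. These minimize $D$ over scalar unit vectors $u$, and a standard argument for Toeplitz matrices identifies them.

Let $\Phi\in C_c^\infty(0,1)$ approximate $\sin\pi s$ in $H^1$. The vectors $2\varepsilon\Phi(t/w)\cos(\omega_*t+\phi)$ span a two-dimensional trial space. By the min–max principle, every unit vector in the span of the two leading eigenvectors has $D\le(\lambda\pi^2+o(1))/w^2$.

For such vectors, the functions $\Phi_w(s)=\psi(ws)/\varepsilon$ are bounded in $H^1(\mathbb R)$ by (2). By (3), a subsequence converges in $L^2$ to some $\Phi\in H_0^1(0,1)$ with $\int|\Phi|^2=\frac12$. Fatou's lemma in the frequency variable gives $\int|\Phi'|^2\le\pi^2/2$. This is the equality case of Wirtinger's inequality, so $\Phi=e^{i\phi}\sin\pi s$.

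**Theorem 5.** *Every unit vector in the span of the two leading eigenvectors is within $o(1)$ of a beat*

$$2w^{-1/2}\sin(\pi t/w)\cos(\omega_*t+\phi_w).$$

*Its correlation with any pure sinusoid is therefore at most $2\sqrt2/\pi+o(1)$.*

For Gaussian data, optimal centers lie in the span of $k-1$ leading eigenvectors [13]. So for $k\le3$ they are beats as well. In our setting, the pure sinusoid effect requires a non-Gaussian signal.

## 6 Examples

### 6.1 A pattern recurring at random times

Let $H$ be a finitely supported pattern with $\sum_tH(t)=0$. Let $\Pi_s$ be independent Poisson variables of mean $\alpha$, and put $S_t=\sum_s\Pi_sH(t-s)$. Then

$$c_r(t_1,\dots,t_r)=\alpha\sum_s\prod_iH(t_i-s),\qquad f=\sigma^2+\alpha|\hat H|^2.$$

So (A1) holds. Assume (A2), and let $r_2=|\hat H(2\omega_*)|^2/|\hat H(\omega_*)|^2$. We have $\kappa=\alpha|\hat H(\omega_*)|^4$, $\beta_0=0$ and $|\beta_2|=\alpha|\hat H(\omega_*)|^2|\hat H(2\omega_*)|$. Hence

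$$g_0=\kappa>0,\qquad g_2=\kappa\Big(1-\frac2\pi\,\frac{r_2}{1-r_2}\Big).$$

**Corollary 1.** *In sufficiently strong noise, the optimal 2-means centers are evenly phased sinusoids for every such pattern. The same holds for 3-means if $r_2<\pi/(\pi+2)$. If $r_2>\pi/(\pi+2)$, the 3-means centers keep a spike of fixed height, at every noise level.*

For example, $H=(2,-1,-1)$ has $\cos\omega_*=-1/8$ and $r_2=7/16$, so it produces three sine waves in strong noise. The similar pattern $(3,-2,-1)$ has $\cos\omega_*=-1/3$ and $r_2=8/9$, so it never does.

### 6.2 Conditionally Gaussian signals

Strong noise is not always needed. Let $k=2$, and suppose that $S$ is centered Gaussian conditionally on some auxiliary process. This covers the patterns above when each occurrence has an independent standard Gaussian amplitude, in which case $\kappa=3\alpha|\hat H(\omega_*)|^4>0$.

Take $f_*=1$. We can write $Y=VZ$, where $V>0$ is independent of $Z$. The optimal cells are $\{Y>c\}$ and its complement. Put $p=\Pr(Y>c)$ and $p_V=\Pr(Y>c\mid V)$. The definition of $\gamma_2$ gives

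$$E[Y1_{Y>c}\mid V]\le V\sqrt{\gamma_2\,p_V(1-p_V)}.$$

By Cauchy–Schwarz and the concavity of $p(1-p)$,

$$\Gamma_w=\frac{(E[Y1_{Y>c}])^2}{p(1-p)}\le\gamma_2EV^2=\gamma_2(1-D).$$

With (11), this forces $D\to0$, and hence $\|u\|_\infty\to0$. Part (ii) of the Main Theorem applies.

**Corollary 2.** *For such a signal satisfying (A1), (A2) and $\kappa>0$, the optimal 2-means centers are evenly phased sinusoids for every $\sigma>0$.*

## 7 Concluding Remarks

For long windows, the sinusoid effect has three separate causes. The power spectrum selects the frequency, as the eigenproblem of [6] predicts. The third and fourth cumulants flatten the amplitude and space the phases evenly. A conservation law keeps the frequency constant across the window. When the cumulant condition is strictly violated, or when $k\ge4$, evenly phased sinusoids are not optimal, apart possibly from the borderline cases listed in Section 2.

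Our results concern global optima and windows that are long compared with the memory of the series. They do not cover windows of about one period, normalization of each window, or spectra peaked at zero or at a low-order resonance. In weak noise, it remains open in general which alternative of the dichotomy (ii) occurs.
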